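# Sharp Bounds on the Variance Gain from Prewhitening a Local Polynomial Fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a regression model with equally spaced design and AR(1) errors with coefficient $0\le\rho<1$. A polynomial of degree $p$ is fitted in a window. We compare the variance of the unweighted least squares fit with that of the best linear unbiased estimator based on the same window. For every $p$, we find the supremum of their ratio over all window sizes, all $\rho$ and all linear functionals of the polynomial. It is the maximum of an explicit combination of Bessel functions and equals $p/4+7/8+O(1/p)$. To our knowledge, only the cases $p=0$ and $p=1$ were known. At the centre of the window, the supremum over all degrees is approximately $1.139$ for the regression function and exactly $2$ for its derivatives. The same bounds hold for completely monotone autocovariances.

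**Key Words:** Local polynomial fitting; autoregressive errors; generalized least squares; efficiency bound.

**AMS subject classification:** 62G08, 62J05, 62M10.

## 1 Introduction

Local polynomial (LP) fitting estimates a regression function and its derivatives by solving a least squares problem around each point (Fan and Gijbels, 1996). When the errors are correlated, it is natural to whiten the data first. Under a random design this lowers the asymptotic variance (Xiao et al., 2003). Under a fixed design with AR(1) errors, Vilar Fernández and Francisco Fernández (2002) showed that it leaves the limit distribution unchanged, although their simulations favoured whitening when the correlation was strong. This leaves open how large the gain can be in a finite sample.

We work with the model
$$Y_t=m(x_t)+\varepsilon_t,\qquad x_t=\frac{t-1}{n-1},\quad 1\le t\le n,$$
where the errors are stationary with mean zero.

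The corresponding question for a global polynomial trend is classical. For fixed $\rho$, least squares is asymptotically efficient (Grenander and Rosenblatt, 1957), and Lee and Lund (2012) refined this result for a linear trend. Phillips and Lee (1996) and Canjels and Watson (1997) studied the gains near the unit root, and Busse et al. (1994) considered polynomial trends. The closest results to ours are two sharp bounds that are uniform in the sample size and in $\rho\in[0,1)$. The least possible efficiency is about $0.878$ for the sample mean (Chipman et al., 1968) and about $0.754$ for the least squares slope (Chipman, 1979). We know of no sharp bound of this kind for a higher degree.

In this paper the sharp bound is obtained for every degree. The largest possible gain grows like $p/4$, and is attained by functionals located at the edges of the window. At the centre, no degree allows a variance reduction of more than about 12% for $m(x)$, or of as much as 50% for a derivative. These results bound the variance for a given window and do not bound the bias. We also show that, at an interior design point, the local linear estimator of Vilar Fernández and Francisco Fernández (2002) with known $\rho>0$ has a larger variance than its unwhitened counterpart.

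The estimators are defined in Section 2 and the bounds are stated in Section 3. Section 4 gives numerical values, and Section 5 contains the proofs.

## 2 Definition of the estimators

Fix a window of $N$ consecutive design points and relabel them $t=1,\dots,N$. Let $\mathcal P_p$ be the space of polynomials in $t$ of degree at most $p$, and let $\Gamma$ be the correlation matrix of the errors in the window. Define
$$\hat f_O=\arg\min_{f\in\mathcal P_p}|Y-f|^2,\qquad \hat f_G=\arg\min_{f\in\mathcal P_p}(Y-f)^\top\Gamma^{-1}(Y-f).$$
The first is the ordinary LP fit with uniform kernel. The second is the fully whitened fit.

Let $\psi\neq0$ be a linear functional on $\mathcal P_p$, such as a value or a derivative at some point. Write $V_O(\psi)$ and $V_G(\psi)$ for the variances of $\psi(\hat f_O)$ and $\psi(\hat f_G)$. The *gain* is
$$R(\psi)=V_O(\psi)/V_G(\psi).$$

Consider all linear estimators that use only the window and are unbiased for $\psi(m)$ when $m\in\mathcal P_p$. By the Gauss–Markov theorem, $\psi(\hat f_G)$ has the smallest variance in this class, and $\psi(\hat f_O)$ would have the smallest if the errors were uncorrelated. Thus $R(\psi)$ measures the most that can be gained in this class by modelling the correlation.

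For AR(1) errors with known $\rho$, the estimator of Vilar Fernández and Francisco Fernández (2002) minimizes
$$\sum_t w_t\{Y_t-\rho Y_{t-1}-f(t)+\rho f(t-1)\}^2,\tag{2.1}$$
where the $w_t$ are kernel weights and the first observation of the sample is treated separately. For every kernel, it belongs to the class above for any window that contains the observations it uses.

## 3 Efficiency analysis

We use the following assumptions.

**A.1.** The window consists of $N\ge p+1$ equally spaced points.

**A.2.** $\operatorname{Cov}(\varepsilon_t,\varepsilon_{t+i})=\sigma^2\rho^{|i|}$, with $\sigma>0$ and $0\le\rho<1$.

**A.3.** The estimation point $x$ is the centre of the window.

Assumption A3 holds for a symmetric window around an interior design point. Put
$$r=\frac{1-\rho}{1+\rho},\qquad c=Nr,\qquad s=1-r^2,\qquad \Pi_k=\prod_{i=1}^k\frac{N-i}{N+i}.$$
Define two finite continued fractions by $\alpha_0=c$, $\beta_{N-1}=N$ and
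$$(\alpha_k-k)(\alpha_{k-1}+k)=(\beta_{k-1}-k)(\beta_k+k)=c^2\Big(1-\frac{k^2}{N^2}\Big),\quad 1\le k<N.\tag{3.1}$$
Throughout, $q$ is a nonnegative integer and $l=q+1$. We begin with the exact maximal gain.

**Proposition 3.1.** *Under A1 and A2, $\max_\psi R(\psi)$ is the maximum of $\Lambda_q$ over the nonnegative $q\in\{p-1,p\}$. Here $\Lambda_q=1$ if $N=l$, and otherwise*
$$\Lambda_q=1+\frac{\{N-\alpha_l-\rho\,\Pi_l(N+\alpha_l)\}(N-\beta_l)}{2N(\alpha_l+\beta_l)}.\tag{3.2}$$
*The gain $\Lambda_q$ is attained by $\psi(f)=f_q(N+1)-\rho f_q(N)$, where $f_q$ is the part of $f$ having the parity of $q$ about the centre.*

Next the dependence on $N$ is removed. With $I_\nu$ and $K_\nu$ the modified Bessel functions, let
$$G_q(c)=1+I_{q+3/2}(c)\Big[\Big(c+\frac{q(q+1)}2\Big)K_{q+3/2}(c)-cK_{q+1/2}(c)\Big],\qquad g_q=\sup_{c>0}G_q(c).$$

**Proposition 3.2.** *Under A1 and A2, $\Lambda_q\le G_q(c)$. Moreover, $\Lambda_q\to G_q(c)$ as $N\to\infty$ with $c$ fixed.*

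These propositions give the sharp bound for each degree.

**Theorem 3.1.** *Under A1 and A2, for every $p\ge0$,*
$$\sup_{N,\rho,\psi}R(\psi)=g_p.$$
*For $p\ge1$,*
$$0\le g_p-\frac{(p+2)(p+3)}{4p+6}\le\min\Big\{\frac15,\ \frac{2p+3}{4p(p+1)}\Big\}.\tag{3.3}$$

The order of growth agrees with the known $p^{1/2}$ bound on the $H^1$ norm of the Legendre projection (Canuto and Quarteroni, 1982).

At the centre of the window the gain stays bounded. Let $R_{j,p}$ denote the gain for estimating $m^{(j)}(x)$ with degree $p$, and let
$$D_q(c)=1+(2q+1)\frac{I_{q+3/2}(c)\,K_{q+1/2}(c)^2}{K_{q-1/2}(c)},\qquad \delta_q=\sup_{c>0}D_q(c).$$

**Theorem 3.2.** *Assume A1–A3. Let $0\le j\le p$, and let $q\in\{p-1,p\}$ have the parity of $j$. Then*
$$R_{j,p}\le D_q(c)\le\delta_q<2.$$
*If $p=j$ or $p=j+1$, then $\sup_{N,\rho}R_{j,p}=\delta_j$. For $q\ge4$,*
$$\delta_q=\frac{4q+2}{2q+3}.$$
*In particular, $\sup_{j,p,N,\rho}R_{j,p}=2$.*

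For the regression function itself, the local constant and local linear fits allow the largest gain.

**Theorem 3.3.** *Under A1–A3,*
$$\sup_{p,N,\rho}R_{0,p}=g_0=1+\max_{c>0}\frac{e^{-c}(c\cosh c-\sinh c)}{c^2}.$$
*If $p\ge2$ and $q=2\lfloor p/2\rfloor$, then*
$$R_{0,p}\le1+\min\Big\{0.137,\ \frac{2q+1}{(q+1)^2}\Big\}.$$

The bounds extend to other error structures and to nonlinear estimators.

**Corollary 3.1.** *Assume A1, and suppose that $\operatorname{Cov}(\varepsilon_t,\varepsilon_{t+i})=\int_{[0,1)}\rho^{|i|}\,dF(\rho)$ for a finite measure $F\neq0$. Then $R(\psi)\le g_p$. Under A3, also $R_{j,p}\le\delta_q$, with $q$ as in Theorem 3.2, and $R_{0,p}\le g_0$. If the errors are Gaussian, every estimator $\hat\psi$ computed from the window satisfies*
$$\sup_{m\in\mathcal P_p}E\{\hat\psi-\psi(m)\}^2\ge V_O(\psi)/g,$$
*where $g$ is whichever of these three constants applies.*

These completely monotone autocovariances include AR(1) errors with $\rho\ge0$ plus white noise. They also include fractionally integrated noise with $0<d<1/2$, for which $dF\propto\rho^{d-1}(1-\rho)^{-2d}d\rho$. The last assertion covers feasible estimators whose correlation is estimated within the window, but not those that estimate it from the whole sample.

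Finally, we compare (2.1) with the ordinary estimator that has the same kernel and bandwidth.

**Proposition 3.3.** *Assume A2 with $\rho>0$, and let $x$ be a point of the equally spaced design. Index the design points by their signed distance $u$ from $x$ in grid steps. Let $w_u=w_{-u}\ge0$ be weights with sum one, supported on the sample without its first point, and with $\mu_2=\sum u^2w_u>0$. Let $\hat m(x)$ be the ordinary local linear estimator and $\tilde m(x)$ the local linear estimator given by (2.1). With $\tau=\rho/(1-\rho)$,*
$$\operatorname{Var}\tilde m(x)=\frac{\sigma^2}{r}\Big(\sum w_u^2+\frac{\tau^2}{\mu_2^2}\sum u^2w_u^2\Big)>\operatorname{Var}\hat m(x).$$
*For $m=u^2$, the biases of $\hat m(x)$ and $\tilde m(x)$ are $\mu_2$ and $\mu_2-\tau-2\tau^2$, respectively.*

## 4 Numerical study

Table 1 was obtained by maximizing $G_q$ and $D_q$ numerically, and is not used in the proofs. The reciprocals of $g_0$ and $g_1$ reproduce the bounds of Chipman et al. (1968) and Chipman (1979).

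| $q$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $g_q$ | 1.139 | 1.327 | 1.536 | 1.759 | 1.989 |
| $\delta_q$ | 1.139 | 1.327 | 1.457 | 1.558 | 1.636 |

Table 1: *Largest gain over all functionals with degree $q$, and for the $q$th derivative at the centre with degree $q$ or $q+1$.*

In the setting of Proposition 3.3, any improvement in mean squared error from (2.1) must come from the bias. This effect can be appreciable. Take $n=300$, $\rho=0.9$ and the quartic kernel, as in the simulations of Vilar Fernández and Francisco Fernández (2002), with bandwidth $0.2$. Then $\mu_2\approx511$ and $\tau+2\tau^2=171$, so the bias for a quadratic falls by about one third.

The restriction on the sign of $\rho$ cannot simply be dropped. For $p=0$ and odd $N\ge3$, letting $\rho\downarrow-1$ gives $V_O\to\sigma^2/N^2$ for the mean, while $V_G=\sigma^2(1+\rho)/\{N(1-\rho)+2\rho\}\to0$.

## 5 Proofs

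The case $\rho=0$ is trivial, so let $0<\rho<1$. Define
$$\bar\alpha_k=k+c\frac{K_{k-1/2}(c)}{K_{k+1/2}(c)},\qquad \bar\beta_k=k+1+c\frac{I_{k+3/2}(c)}{I_{k+1/2}(c)}.$$
The standard recurrences and Wronskian for Bessel functions show that $\bar\alpha_0=c$, that both sequences satisfy (3.1) with right side $c^2$, and that $\bar\alpha_k+\bar\beta_k=1/(I_{k+1/2}K_{k+1/2})$. Put
$$A_k=\frac{\alpha_k-k}{2k+1},\quad B_k=\frac{\beta_k-k-1}{2k+1},\quad \omega_k=\sqrt{c^2+sk^2},\quad b_k=\Big(\frac{1-k^2/N^2}{4k^2-1}\Big)^{1/2},$$
the last for $k\ge1$. A bar denotes the same quantity formed with $\bar\alpha$, $\bar\beta$, $s=1$ and $N=\infty$. Then
$$A_k=\frac{c^2b_k^2}{1+A_{k-1}},\qquad B_{k-1}=\frac{c^2b_k^2}{1+B_k},\tag{5.1}$$
$$G_q=1+\frac{c+l(l+1)/2-\bar\alpha_l}{\bar\alpha_l+\bar\beta_l},\qquad D_q=1+\frac{\bar B_q}{\bar A_q(1+\bar A_q+\bar B_q)}.\tag{5.2}$$

The first lemma compares the finite continued fractions with their limits. It uses a Riccati equation, a familiar device for Bessel ratios (see Segura, 2011).

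**Lemma 5.1.** *Let $0\le k<N$ and $v_k=\bar\alpha_k-c$.*

(a) *$\alpha_k\to\bar\alpha_k$ and $\beta_k\to\bar\beta_k$ as $N\to\infty$ with $c$ fixed.*

(b) *$\alpha_k\ge\omega_k$ and $\omega_k\le\beta_k\le N$. Also $\bar\alpha_k,\bar\beta_k\ge\bar\omega_k$.*

(c) *$0\le v_k\le k(k+1)/(2+2c)$, $\ \alpha_k\ge c+sv_k\ge s\bar\alpha_k$, and $s\bar\beta_k\le\beta_k\le\bar\beta_k$.*

(d) *$\bar A_{k+1}<\bar A_k$, $\ \bar B_k<\bar A_k$, $\ v_k\le k$, and $\bar\beta_k\le c+k+1$.*

*Proof.* (a) The claim for $\alpha_k$ is immediate. For $\beta_k$, (3.1) gives $|\beta_k-\bar\beta_k|\le c^2$ and
$$|\beta_{k-1}-\bar\beta_{k-1}|\le r^2k+c^2(2k+1)^{-2}|\beta_k-\bar\beta_k|.$$
Iterate this a fixed number of times, let $N\to\infty$, and then let the number of iterations increase.

For (b) and (c), fix $N$ and regard all quantities as functions of $c\in[0,N]$, with $s=1-c^2/N^2$. Put $\lambda=k(k+1)$ and
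$$\mathcal R_kf=s(cf'-f+\lambda)-f^2+c^2.$$
Let $f_k$ be either $\alpha_k$ or $-\beta_k$, and set $P=f_{k-1}+k$ and $Q=f_k-k$. In both cases $PQ=c^2(1-k^2/N^2)$, and
$$\frac{\mathcal R_{k-1}f_{k-1}}P=s\Big(\frac{cP'}P-1\Big)+Q-P+2k,\qquad \frac{\mathcal R_kf_k}Q=s\Big(\frac{cQ'}Q-1\Big)+P-Q-2k.$$
These expressions sum to zero. Since $\mathcal R_0c=0$ and $\mathcal R_{N-1}(-N)=0$, induction gives
$$\mathcal R_k\alpha_k=\mathcal R_k(-\beta_k)=0.$$
Also $\alpha_k(N)=N$ and $\beta_k(0)=k+1$. By Bessel's equation, $\bar\alpha_k$ and $-\bar\beta_k$ satisfy the same differential equation with $s=1$.

For differentiable $f\ge0$, we therefore have
$$sc(\alpha_k-f)'=(s+\alpha_k+f)(\alpha_k-f)-\mathcal R_kf,$$
$$sc(\beta_k-f)'=-(\beta_k+f-s)(\beta_k-f)+\mathcal R_k(-f).$$
Two comparison rules follow.

- If $f(N)=N$ and $\mathcal R_kf\ge0$, then $\alpha_k\ge f$. Indeed, a negative difference would keep decreasing up to $c=N$.
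- If $f(0)\le k+1$ and $\mathcal R_k(-f)\ge0$, then $\beta_k\ge f$. Indeed, $\beta_k\ge1\ge s$, so the difference is nondecreasing wherever it is negative.

Both rules remain valid, for $f\ge0$, when their inequalities are reversed.

Since $\omega_k\ge k$, we find
$$\mathcal R_k(\pm\omega_k)=sk(1\mp k/\omega_k)\ge0,\qquad \mathcal R_k(-N)=s(N+\lambda-N^2)\le0.$$
Together with (a), this proves (b).

For any differentiable $v$,
$$\mathcal R_k(c+sv)=s\{s(cv'+v-v^2)+\lambda-(2+2c)v\}.$$
With $v=\lambda/(2+2c)$, this equals $s^2v\{(1+c)^{-1}-v\}\le0$. Hence $\alpha_k\le c+sv$, and letting $N\to\infty$ gives $v_k\le\lambda/(2+2c)$. With $v=v_k$, it equals $sr^2\{\lambda-(2+2c)v_k\}\ge0$, so $\alpha_k\ge c+sv_k$. Finally,
$$\mathcal R_k(-s\bar\beta_k)=(1-s^2)c^2+sr^2(\lambda+2\bar\beta_k)\ge0,\qquad \mathcal R_k(-\bar\beta_k)=r^2(c^2-\bar\beta_k^2)\le0.$$
This proves (c).

(d) By (b) and the recurrences, both $\bar\alpha_{k+1}-k-1$ and $\bar\beta_k-k-1$ are smaller than $c^2/(k+\bar\omega_k)=\bar\omega_k-k$. This number is at most $\min(c,\bar\alpha_k-k)$, and all four claims follow. □

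We now change basis. Let $\varphi_0,\dots,\varphi_{N-1}$ be the orthonormal polynomials on $\{1,\dots,N\}$ with positive leading coefficients (Szegő, 1975, Section 2.8). In the variable $u=t-(N+1)/2$, the polynomial $\varphi_k$ has the parity of $k$, and
$$u\varphi_k=a_{k+1}\varphi_{k+1}+a_k\varphi_{k-1},\qquad a_0=0,\quad a_k=Nkb_k/2.\tag{5.3}$$
For a sequence $z$, write
$$(\partial z)_k=b_{k+1}z_{k+1}-b_kz_{k-1},$$
with $b_N=0$ and the convention $b_0z_{-1}=z_0$. Define positive sequences $\xi$ and $\eta$, up to scale, by
$$cb_k\xi_{k-1}=A_k\xi_k,\qquad cb_{k+1}\eta_{k+1}=B_k\eta_k.$$
By (5.1), $\partial\xi=\xi/c$ for $k\le N-2$, and $\partial\eta=-\eta/c$ for $k\ge1$. The quantity $\xi_k\eta_k(1+A_k+B_k)$ is independent of $k$, because its values at $k$ and $k+1$ both equal
$$cb_{k+1}(\xi_{k+1}\eta_k+\xi_k\eta_{k+1}).\tag{5.4}$$
We normalize it to one. Gains do not depend on scale, so until the proof of Corollary 3.1 we take the error covariance to be $C=r\Gamma$.

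**Lemma 5.2.** *In the basis $(\varphi_k)$, let $M=\mathrm{Id}-c\,\partial$. Then*
$$C=\mathrm{Id}-\tfrac s2(M^{-1}+M^{-\top}).$$
*Entries of $C$ whose indices have different parity vanish. For $i\le k$ of the same parity,*
$$C_{ik}=1_{\{i=k\}}-s\,\xi_i\eta_k.$$

*Proof.* In the original coordinates, let $J_{tt'}=\operatorname{sign}(t-t')/N$. This matrix maps a monic polynomial of degree $k$ to a polynomial of degree $k+1$ with leading coefficient $2/\{N(k+1)\}$. Since $J$ is skew-symmetric, (5.3) gives
$$J\varphi_0=b_1\varphi_1,\qquad J\varphi_k=b_{k+1}\varphi_{k+1}-b_k\varphi_{k-1}\quad(k\ge1).$$
This is a discrete form of the integration formula for Legendre polynomials. If $S$ is the lower shift matrix, it follows that $M$ represents
$$\mathrm{Id}+c(J+\varphi_0\varphi_0^\top)=(1+r)(\mathrm{Id}-\rho S)(\mathrm{Id}-S)^{-1}.$$
Hence $sM^{-1}$ represents $(1-r)\mathrm{Id}-2r\sum_{i\ge1}\rho^iS^i$, which proves the first formula. Multiplying by $M$ and using the recurrences for $\xi$ and $\eta$ verifies that, for $i\le k$,
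$$(M^{-1})_{ik}=\xi_i\eta_k,\qquad (M^{-1})_{ki}=(-1)^{k-i}\xi_i\eta_k.\qquad□$$

The even and odd coefficients can therefore be treated separately. Let $\mathcal K$ be the set of indices with the parity of $q$. Split it into $\mathcal I=\{k\in\mathcal K:k\le q\}$ and $\mathcal O=\mathcal K\setminus\mathcal I$. The covariance matrices of the fitted coefficients in $\mathcal I$ are
$$C_O=C_{\mathcal{II}},\qquad C_G=\{(C^{-1})_{\mathcal{II}}\}^{-1}.$$
We identify $\psi$ with the vector of values $\psi_k=\psi(\varphi_k)$.

*Proof of Proposition 3.1.* If $N=l$, then $\mathcal O$ is empty and $C_O=C_G$. Suppose $N>l$. Put
$$d_k^+=\varphi_k(N+1),\qquad d_k^-=\varphi_k(N),\qquad \ell_k=d_k^+-\rho d_k^-.$$
Induction in (5.3) gives $d_k^\pm=\{(2k+1)/N\}^{1/2}\,\Pi_k^{\mp1/2}$. Thus
$$b_{k+1}d^\pm_{k+1}=\frac{1\pm(k+1)/N}{2k+1}\,d_k^\pm,\qquad b_kd^\pm_{k-1}=\frac{1\mp k/N}{2k+1}\,d_k^\pm.\tag{5.5}$$
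In particular, $\partial d^\pm=\pm d^\pm/N$ for $k\le N-2$. For $d^-$ this also holds at $k=N-1$.

For a polynomial $f$, the vector $(1-\rho)^2C^{-1}f$ has entries
$$(1+\rho^2)f(t)-\rho f(t-1)-\rho f(t+1),$$
with the additional terms $\rho\{f(N+1)-\rho f(N)\}$ at $t=N$ and $\rho\{f(0)-\rho f(1)\}$ at $t=1$. The displayed expression is a polynomial of degree at most that of $f$. Since $2\rho/(1-\rho)^2=s/(2r^2)$, we obtain
$$(C^{-1})_{ik}=\frac{s}{2r^2}\,\ell_id_k^-,\qquad i\in\mathcal I,\ k\in\mathcal O.$$
By Lemma 5.2,
$$C_G^{-1}C_O=\mathrm{Id}-(C^{-1})_{\mathcal{IO}}C_{\mathcal{OI}}=\mathrm{Id}+\frac{s^2}{2r^2}\Big(\sum_{\mathcal O}\eta_kd_k^-\Big)\ell_{\mathcal I}\,\xi_{\mathcal I}^\top.$$
So $\ell_{\mathcal I}$ is an eigenvector, with eigenvalue
$$1+\frac{s^2}{2r^2}\Big(\sum_{\mathcal I}\xi_k\ell_k\Big)\Big(\sum_{\mathcal O}\eta_kd_k^-\Big),\tag{5.6}$$
and the other eigenvalues equal one. As $C_O\ge C_G$, the number (5.6) is the maximal gain in this parity class.

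Both sums telescope. If $\partial y=ay$ and $\partial z=a'z$, set
$$F_k=b_k(ay_kz_{k-1}-a'z_ky_{k-1})=b_{k+1}(ay_kz_{k+1}-a'z_ky_{k+1}).$$
Then $F_{k+1}-F_{k-1}=(a^2-a'^2)y_kz_k$.

First take $(y,z)=(\xi,d^\pm)$. The lower boundary term is $F_{-1}=F_0=(1\mp r)\xi_0N^{-1/2}/c$. These terms cancel in the sum for $\ell$, because $1-r=\rho(1+r)$. Evaluating $F_l$ by (5.5) gives
$$s\sum_{\mathcal I}\xi_k\ell_k=\frac{r\xi_l}{2l+1}\{d_l^+(N-\alpha_l)-\rho d_l^-(N+\alpha_l)\}.$$
Next take $(y,z)=(\eta,d^-)$. Here $F_{N-1}=F_N=0$, and
$$s\sum_{\mathcal O}\eta_kd_k^-=\frac{r\eta_ld_l^-}{2l+1}(N-\beta_l).$$
Substituting in (5.6) and using $\xi_l\eta_l=(2l+1)/(\alpha_l+\beta_l)$ gives (3.2). □

*Proof of Proposition 3.2.* By (5.2) and Lemma 5.1(c), $G_q\ge1$, so we may assume $N>l$. Let $\theta=\rho\Pi_l$ and $H=N(1-\theta)/(1+\theta)$. Then
$$\Lambda_q-1=\frac{1+\theta}2\Big(1-\frac{\beta_l}N\Big)\frac{H-\alpha_l}{\alpha_l+\beta_l}.\tag{5.7}$$
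The first two factors lie in $[0,1]$. By the subadditivity of $\tanh$,
$$y:=\frac{1-\Pi_l}{1+\Pi_l}=\tanh\Big(\sum_{i=1}^l\operatorname{artanh}\frac iN\Big)\le\frac{l(l+1)}{2N}.$$
Also $H/N=(r+y)/(1+ry)\le r+sy$. Lemma 5.1(c) now yields
$$H-\alpha_l\le s\{l(l+1)/2-v_l\},\qquad \alpha_l+\beta_l\ge s(\bar\alpha_l+\bar\beta_l).$$
Comparing (5.7) with (5.2) proves the inequality. As $N\to\infty$ with $c$ fixed, $\theta\to1$ and $H\to c+l(l+1)/2$, so the limit follows from Lemma 5.1(a). □

*Proof of Theorem 3.1.* In view of the two propositions, it suffices to prove (3.3) and that $g_q$ is nondecreasing. Let $\mu=2q+3$, $z=c/\mu$ and $h_q=q(q+1)/(2\mu)$. From (5.2), $G_q(0+)=1+h_q$. Lemma 5.1(d) and the recurrences give
$$\bar\alpha_l-l\ge\frac{c^2}{\mu-2+c},\qquad \bar\beta_l-l-1\ge\frac{c^2}{\mu+2+c}.$$
Hence the numerator in (5.2) is at most $\mu h_q+c\mu/(\mu+c)$, and the denominator is at least $\mu+2c^2/(\mu+c)$. Therefore
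$$G_q(c)\le1+h_q+\frac{z-2h_qz^2}{1+z+2z^2}.$$
For $q\ge1$, the last term is at most $1/(8h_q)$. It is also at most $1/5$, because $h_q\ge1/5$ and $(1-2z)^2\ge0$. This proves (3.3).

For $q=0$, using $\bar\alpha_1=1+c^2/(1+c)$ and $\bar\beta_1\ge2$ gives $G_0-1\le c/(3+3c+c^2)<1/5$. Since $h_{q+1}-h_q\ge1/5$ for all $q\ge0$, we conclude that $g_q\le1+h_{q+1}\le g_{q+1}$. □

For the results at the centre we need a lower bound on $C_G$.

**Lemma 5.3.** *There is a symmetric matrix $L\le C_G$, with entries $L_{ik}=1_{\{i=k\}}-s\xi_i\eta_k^\circ$ for $i\le k$ and with $\eta_k^\circ>0$, such that*
$$C_O-L=\Delta\,\frac{\xi_{\mathcal I}\xi_{\mathcal I}^\top}{\xi_q^2},\qquad \Delta=\frac{sB_q}{(1+A_q)(1+A_q+B_q)}.$$
*Moreover, $L_{kk}\ge1-s/(1+A_k)$, with equality for $k=q$. As $N\to\infty$ with $c$ fixed, $C_G-L\to0$.*

*Proof.* Let $e_k$ be the coordinate vectors in the basis $(\varphi_k)$. Taking a Schur complement in $M$ gives $(M^{-1})_{\mathcal{KK}}=(\mathrm{Id}+T)^{-1}$, where
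$$T=c\,1_{\{0\in\mathcal K\}}e_0e_0^\top+c^2\sum_{k\notin\mathcal K}M_{kk}^{-1}(Je_k)(Je_k)^\top.$$
Delete from the sum the terms with $k>q$. The resulting matrix $T^\circ\le T$ is supported on $\mathcal I$. On $\mathcal I$, define
$$L=\mathrm{Id}-s(\mathrm{Id}+T^\circ)^{-1}.$$
Then $C_{\mathcal{KK}}\ge L\oplus r^2\mathrm{Id}$, which implies $C_G\ge L$.

The matrix $T^\circ$ arises in the same way from the leading $l\times l$ block of $M$. The inversion formula of Lemma 5.2 applies to that block, with the recursion for $B_k$ started from $B_q^\circ=0$. This gives a positive sequence $\eta^\circ$ with $\xi_k\eta_k^\circ=1/(1+A_k+B_k^\circ)$ and $B_k^\circ\ge0$, and hence the claims about the entries of $L$. Expression (5.4) equals one for both $\eta$ and $\eta^\circ$ when $k<q$. Thus $\eta_k^\circ-\eta_k$ is proportional to $(-1)^k\xi_k$, and $C_O-L$ is a multiple of $\xi_{\mathcal I}\xi_{\mathcal I}^\top$. Its $(q,q)$ entry is $\Delta$.

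For the limit we use the identity
$$y^\top C_{\mathcal{KK}}\,y=r^2|y|^2+s\min_z\{|y-z|^2+z^\top Tz\}$$
and its analogue for $L$ and $T^\circ$. Fix a unit vector $\psi$ on $\mathcal I$, and let $z=(\mathrm{Id}+T^\circ)^{-1}\psi$ be its minimizer in that analogue, so that $|z|\le1$. Extend $z$ by $b_{k+1}z_{k+1}=b_kz_{k-1}$ up to a fixed index $i\in\mathcal O$, and by zero beyond $i$. Let $y=\psi$ on $\mathcal I$ and $y=z$ on $\mathcal O$. The vector $y$ defines a linear unbiased estimator of $\psi$, so
$$\psi^\top C_G\psi\le\psi^\top L\psi+r^2|z_{\mathcal O}|^2+c^2b_{i+1}^2z_i^2.$$
As $N\to\infty$, the middle term tends to zero. Since $\bar b_k^2/\bar b_{k+1}^2=(2k+3)/(2k-1)$, the upper limit of the last term is at most $c^2/\{(2q+1)(2i+3)\}$. Now let $i\to\infty$. □

*Proof of Theorem 3.2.* Up to a common factor, $\psi_k$ is the coefficient of $u^j$ in $\varphi_k$, so $\psi$ is supported on $\mathcal I$. By (5.3), its nonzero entries alternate in sign and satisfy $a_{k+1}|\psi_{k+1}|\ge a_k|\psi_{k-1}|$. Also $b_{k+1}\xi_{k+1}\ge b_k\xi_{k-1}$. Since
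$$\frac{a_kb_k}{a_{k+1}b_{k+1}}\ge\frac{k(2k+3)}{(k+1)(2k-1)}>1,$$
the numbers $|\psi_k|\xi_k$ are nondecreasing along $\mathcal I$. Each partial sum of $\sum\psi_k\xi_k$ therefore has the sign of its last term and no larger modulus. It follows that the off-diagonal part of $\psi^\top L\psi$, namely $-2s\sum_k\psi_k\eta_k^\circ\sum_{i<k}\psi_i\xi_i$, is nonnegative. Lemma 5.3 gives
$$V_O-V_G\le\psi_q^2\Delta,\qquad V_G\ge\sum_{k\in\mathcal I}\psi_k^2L_{kk}.\tag{5.8}$$
In particular,
$$R_{j,p}-1\le\frac{\Delta}{L_{qq}}=\frac{sB_q}{(r^2+A_q)(1+A_q+B_q)}.$$
By Lemma 5.1(c), $B_q\le\bar B_q$ and $1+A_q+B_q\ge s(1+\bar A_q+\bar B_q)$. Moreover, $\alpha_q\ge\bar\alpha_q-r^2v_q$ and $v_q\le q$, so $r^2+A_q\ge\bar A_q$. Hence $R_{j,p}\le D_q(c)$.

If $j=q$, then $\psi$ is a multiple of $e_q$. Lemmas 5.1(a) and 5.3 then give $R_{j,p}\to D_q(c)$ as $N\to\infty$ with $c$ fixed, which proves sharpness.

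It remains to study $D_q$. By Lemma 5.1(d), $D_q(c)-1<1/(1+\bar A_q+\bar B_q)$. Thus $D_q(c)<2$, and $D_q(c)\to1$ as $c\to\infty$. Also $D_0(0+)=1$. For $q\ge1$, (5.1) gives
$$D_q(c)-1=\frac{2q-1}{2q+3}\cdot\frac{1+\bar A_{q-1}}{(1+\bar B_{q+1})(1+\bar A_q+\bar B_q)}.\tag{5.9}$$
So $D_q(0+)=(4q+2)/(2q+3)$, and continuity gives $\delta_q<2$ for all $q$.

For $q\ge4$,
$$\bar b_q^2+\bar b_{q+1}^2+\bar b_{q+2}^2=\frac3{(2q-1)(2q+5)}\ge\bar b_{q-1}^2.$$
By Lemma 5.1(d), each of $\bar A_{q-1}$, $\bar B_{q+1}$ and $\bar B_{q+2}$ is smaller than $\bar A_{q-2}$. Therefore (5.1) gives
$$\bar A_q+\bar B_q+\bar B_{q+1}\ge\frac{c^2\bar b_{q-1}^2}{1+\bar A_{q-2}}=\bar A_{q-1}.$$
The second factor in (5.9) is thus at most one, and $\delta_q=D_q(0+)$. □

*Proof of Theorem 3.3.* We have $G_0=D_0=1+I_{3/2}K_{1/2}$, which is the elementary function in the statement, and $G_0(4/3)>1.139$. Theorem 3.2 settles $p\le1$. It remains to prove the two bounds for even $q\ge2$, and we may assume $N>l$.

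Normalize $\psi_0=1$. For even $k$, let $\gamma_k=(2k+1)\{(k-1)!!/k!!\}^2$. This sequence increases to $4/\pi$ by Wallis' formula, and induction gives $\sum_{\mathcal I}\gamma_k=l^2\gamma_q/(2q+1)$. By (5.3),
$$\psi_k^2=\gamma_k\prod_{i<k,\ i\text{ odd}}\frac{N^2-i^2}{N^2-(i+1)^2},\qquad\text{so that}\qquad \gamma_k\le\psi_k^2\le\frac{\gamma_k}{1-k^2/N^2}.$$
By (3.1),
$$\Delta=\frac{s(2q+1)c^2(1-l^2/N^2)}{(\alpha_q+\beta_q)(l+\alpha_q)(l+\beta_l)}.$$
We have $\omega_q\ge s^{1/2}\bar\omega_q$. For $k\le l$ we also have $l+\omega_k\ge s^{1/4}(l+\bar\omega_k)$. Indeed, for fixed $c$ and $0<s\le1$, the derivative of $\log(l+\omega_k)$ with respect to $\log s$ is $sk^2/\{2\omega_k(l+\omega_k)\}\le1/4$. Lemma 5.1(b) now yields
$$\psi_q^2\Delta\le\gamma_q\frac{(2q+1)c^2}{2W},\qquad W=\bar\omega_q(l+\bar\omega_q)(l+\bar\omega_l).\tag{5.10}$$

*The bound $(2q+1)/l^2$.* For $k\le q$, Lemmas 5.1 and 5.3 give
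$$L_{kk}\ge\frac{\bar A_k}{1+\bar A_k}\ge\frac{\bar A_q}{1+\bar A_q}\ge\frac{c^2}{(\bar\omega_q+q)(\bar\omega_q+l)}\ge\frac{(2q+1)c^2}{2W}.$$
By (5.8) and (5.10), $R_{0,p}-1\le\gamma_q/\sum_{\mathcal I}\gamma_k=(2q+1)/l^2$.

*The bound $0.137$.* Raising the degree cannot decrease $V_G$, so we bound $V_G$ below by applying Lemma 5.3 with degree two. In that case $\psi=(1,-b_1/(2b_2))^\top$ and $L\ge\mathrm{Id}-(\mathrm{Id}+T^\circ)^{-1}$. With $\kappa_i=c^2b_i^2$, inversion of this $2\times2$ matrix gives
$$V_G\ge\frac{c(1+\kappa_2)+\kappa_1(9+c)/4}{(1+c)(1+\kappa_2)+\kappa_1}\ge\frac{9c}{4c+9}.\tag{5.11}$$
The second inequality is equivalent to $\kappa_1(81/4+9c/4+c^2)\ge5c^2(1+\kappa_2)$. This holds because $\kappa_1\ge5\kappa_2$ and $81b_1^2/4\ge5$.

Next expand $W$, using $\bar\omega_q\bar\omega_l\ge c^2+ql$ and $\bar\omega_q\ge0.8c+0.6q$. This gives
$$W\ge2lc^2+ql(2q+1)+(0.8c+0.6q)\{c^2+l(2q+1)\}.$$
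Hence $W-0.52(2q+1)c(4c+9)$ is at least
$$0.8c^3-(1.56q+0.08)c^2+(2q+1)(0.8q-3.88)c+1.6ql(2q+1).$$
We check that this cubic is positive.

- For $q=2$, it equals $0.8(c-4)^2(c+4)+1.4c-3.2$. The first term exceeds $3.2$ when $c<3$, and the second does when $c\ge3$.
- For $q\ge4$, put $c=qz$. The cubic is at least $q^3\{0.8(z-2)(z^2-1/2)+2.4\}$, and $(z-2)(z^2-1/2)\ge-32/27$ for $z\ge0$.

Combining this with (5.8), (5.10) and (5.11), we obtain
$$R_{0,p}-1\le\frac{2}{9\pi\cdot0.52}<0.137.\qquad□$$

*Proof of Corollary 3.1.* Let $y_O$ be the weight vector of $\psi(\hat f_O)$, and let $y$ be that of any linear unbiased estimator. With $\Gamma_\rho$ the AR(1) correlation matrix, the theorems give
$$y_O^\top\Gamma_\rho\,y_O\le g\,y^\top\Gamma_\rho\,y\qquad\text{for all }\rho\in[0,1).$$
Integrate with respect to $F$ and minimize over $y$ to obtain the bounds on the gain.

For Gaussian errors, give the coefficients of $m$ independent centred normal priors. The Bayes risk is a lower bound for the maximal risk of every estimator, and it tends to $V_G(\psi)\ge V_O(\psi)/g$ as the prior variances tend to infinity. □

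*Proof of Proposition 3.3.* The variables $Z_u=Y_u-\rho Y_{u-1}$ are uncorrelated, with variance $\sigma^2(1-\rho^2)$. Their weighted linear fit has intercept $\hat a=\sum w_uZ_u$ and slope $\hat b=\sum uw_uZ_u/\mu_2$. These two are uncorrelated by the symmetry of the weights.

The transformation in (2.1) maps $f_0+f_1u$ to $(1-\rho)f_0+\rho f_1+(1-\rho)f_1u$. Hence
$$\tilde m(x)=\frac{\hat a-\tau\hat b}{1-\rho},$$
which gives the variance formula. On the other hand, $\hat m(x)=\sum w_uY_u$. Its variance is at most $(\sigma^2/r)\sum w_u^2$, because the row sums of $\Gamma$ are at most $1/r$.

For $m=u^2$, we have $E\hat m(x)=\mu_2$ and $EZ_u=(1-\rho)u^2+2\rho u-\rho$. Thus $E\hat a=(1-\rho)\mu_2-\rho$ and $E\hat b=2\rho$, which gives the bias of $\tilde m(x)$. □
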